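\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Maximum Likelihood for Thurstone Choice Models:\\
The Cram\'er--Rao Bound Uniformly in the Noise,\\
the Cardinality and the Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean squared error of the maximum likelihood estimator of the strengths of $n$ items in a Thurstone choice model, when each observation is a choice of one item from a comparison set. The known finite-sample bounds for these models carry constants that depend on the noise distribution, the cardinality of the sets and the range of the strengths. We show that absolute constants suffice for every log-concave noise density, smooth or not.

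Let $\I$ be the Fisher information at the true parameter and $\sigma$ the largest squared norm of the score of one observation. If $\lambda_2(\I)\gtrsim\sigma\log n$, the error is $O(1/\lambda_2(\I))$ with high probability. If $\lambda_2(\I)\gtrsim\sigma\log^5(n)/\epsilon^2$, then outside an event of small probability the expected error is at most $1+\epsilon$ times the Cram\'er--Rao bound. The comparison sets may have any structure and cardinality, and no bound on the strengths is required.

We also determine how much large comparison sets can help. For strengths in $[-b,b]$, with $b$ at most a constant fraction of the noise scale, the minimax error from $m$ nonadaptive comparisons of at most $K$ items is of order $\min\{b^2,(\gamma_{F,K}+b^2)n/m\}$, where $\gamma_{F,K}$ is the parameter of Vojnovi\'c and Yun. Thus the gain from larger sets stops when $\gamma_{F,K}$ reaches $b^2$.
\end{abstract}

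\section{Introduction}

We study how accurately the strengths of $n$ items can be recovered from $m$ observed choices. In a Thurstone choice model, every item in a comparison set receives a performance equal to its strength plus independent noise with a known distribution $F$. Only the identity of the best performer is recorded. Double-exponential noise gives the Luce model and, for pairs, the Bradley--Terry model. Gaussian noise gives the multinomial probit model.

The main theorem of \citet{VY17} bounds the mean squared error of the maximum likelihood estimator for strengths in $[-b,b]$. It assumes three conditions, with constants $A_0,B_0,C_0$, which we recall in Section~\ref{sec:fisher}. It states that, with probability at least $1-3/n$,
\begin{equation}\label{eq:VY}
\mse\le 32D^2\sigma_0\frac{n(\log n+2)}{m\,\lambda_2(\mathbf L_0)^2}
\qquad\text{provided that}\qquad
\lambda_2(\mathbf L_0)\ge\frac{32\sigma_0}{C_0}\frac{n\log n}{m}.
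\end{equation}
Here $D=B_0/(A_0C_0)$, $\mathbf L_0$ is a Laplacian matrix determined by the comparison sets, and $\sigma_0$ is a parameter of the model. For uniformly random sets of cardinality $k$, the bound is of order $D^2\gamma_{F,k}\,n\log(n)/m$. The parameter $\gamma_{F,k}$ is of order $1$ for the Luce model and of order $1/k^2$ for uniform noise.

Two questions remain. The first is whether the estimator attains the Cram\'er--Rao bound, which involves all the eigenvalues and has no logarithm. The second is what the factor $D$ hides. This factor depends on $F$, $k$ and $b$, so \eqref{eq:VY} does not determine how the error varies with the cardinality. For uniform noise, $D$ is not even defined.

Our contributions are as follows.

We prove an upper bound in which all constants are absolute (Theorem~\ref{thm:main}). It holds for every log-concave noise density. It also holds for any other model that satisfies the sign requirement in the first condition of \citet{VY17}. At the sample size $n\log n$ of \eqref{eq:VY}, it removes the logarithm and one power of $\lambda_2$. With four more logarithmic factors in the sample size, it gives the Cram\'er--Rao bound up to a factor $1+\epsilon$. A matching local lower bound holds for all estimators (Theorem~\ref{thm:local}).

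We then find the minimax rate as a function of the number of items, the number of observations, the largest cardinality, the range of the strengths and the noise distribution (Theorem~\ref{thm:minimax}). We also show that, at a fixed range $b$, sets of cardinality $k$ become arbitrarily worse than pairs as $k$ grows in every log-concave model with $\gamma_{F,k}\to0$ (Theorem~\ref{thm:lower}). These are the models in which $\gamma_{F,k}$ alone would suggest an unbounded gain.

The key observation is that choice models regularize themselves. The symmetry of the derivatives of the choice probabilities, together with a sign condition that log-concavity supplies, bounds the second derivatives by the first (Lemma~\ref{lem:key}). As a result, the Fisher information is stable on a scale determined by the scores alone. No third derivative is needed.

\subsection{Related Work}

Error bounds in terms of algebraic connectivity go back to \citet{HOX14} and \citet{S16}. The latter obtain the rate $1/\lambda_2$ without a logarithm for strongly log-concave choice probabilities on a bounded cube, and conjecture a trace formula for the minimax rate for pairs. \citet{SRU20} treat the Luce model with sets of varying cardinality. The constants in these results depend on the range of the strengths and, where these vary, on the model and the cardinality. \citet{HX23} prove asymptotic normality for the Plackett--Luce model on random hypergraphs. \citet{AMM26} study log-concave noise with the different goal of recovering a ranking.

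The sharpest results concern the Bradley--Terry model. \citet{HOS19,HOS20} and \citet{C23} obtain rates in terms of effective resistances when there are sufficiently many comparisons. For general graphs, \citet{HLX26} prove entrywise bounds and asymptotic normality under a bounded range. \citet{YM26} prove entrywise bounds when the algebraic connectivity exceeds $\log n$ times a factor exponential in the range. \citet{BR22} allow an unbounded range by working with the Fisher information $\I$. They prove that the estimator exists when $\lambda_2(\I)\ge2\log n$, bound its error under a stronger condition, and ask whether the gap can be closed. Theorem~\ref{thm:main}(i) closes it up to an absolute constant.

Several of our tools are known. Log-concavity of the likelihood is used by \citet{APX12}. The sign condition follows from total positivity \citep{KR80} and is known in demand theory \citep{Q14}. Inequality \eqref{eq:comono} is a form of the translation submodularity of L-convex functions \citep{M03}. Lemma~\ref{lem:key} plays the role that self-concordance plays for logistic regression \citep{B10}. Lemma~\ref{lem:convex} is a quantitative version of the convexity argument of \citet{HP93}. The halving of level sets in Section~\ref{sec:proofi} is used for the Bradley--Terry model by \citet{YM26}, and truncation about the median by \citet{HLX26}.

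\subsection{Organization of the Paper}

Section~\ref{sec:defs} sets up the problem and states the key lemmas. Section~\ref{sec:mle} gives the upper and lower bounds for a given design. Section~\ref{sec:card} treats the choice of cardinality, Section~\ref{sec:disc} discusses examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation and Notation}\label{sec:defs}

The items are $N=\{1,\dots,n\}$, with $n\ge2$. We observe independent pairs $(S_t,y_t)$, $t=1,\dots,m$. The set $S_t\subseteq N$ has at least two items. It is deterministic or random, with a distribution that does not depend on the strengths. We call these distributions the \emph{design}, and write $\mathcal S$ for the family of sets that can occur. The design is \emph{unbiased of cardinality $k$} if each $S_t$ is uniform over the sets of $k$ items.

The noise distribution $F$ has mean zero and density $f$. Given $S_t=S$, the choice is $y\in S$ with probability $p_{y,S}(\ts)$, where
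\[
p_{y,S}(\theta)=\int_\R f(z-\theta_y)\prod_{j\in S\setminus\{y\}}F(z-\theta_j)\,dz .
\]
Adding a constant to all strengths does not change these probabilities. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $\osc(v)=\max_iv_i-\min_iv_i$. For $0<b\le\infty$, define
\[
\Theta_b=\{\theta\in\R^n:\osc(\theta)\le2b\},\qquad
\mse(\widehat\theta,\theta)=\frac1n\|\Pi(\widehat\theta-\theta)\|^2 .
\]
Thus $\Theta_b$ is the cube $[-b,b]^n$ up to shifts, and $\Theta_\infty=\R^n$. We assume $\ts\in\Theta_b$. A \emph{maximum likelihood estimator} is a maximizer over $\Theta_b$ of
\[
\ell(\theta)=\sum_{t=1}^m\log p_{y_t,S_t}(\theta).
\]

The norm $\|\cdot\|$ is the Euclidean or the spectral norm, and $\|v\|_A^2=v^\top Av$. The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

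\subsection{Fisher Information and Laplacian Matrices}\label{sec:fisher}

Fix $S$ and drop it from the notation. For distinct $y,j\in S$, define
\[
s_y=\nabla\log p_y,\qquad q_{yj}=-\partial_j\log p_y\ge0,\qquad
a_y=\partial_y\log p_y=\sum_{j\in S\setminus\{y\}}q_{yj},\qquad H_y=-\nabla^2\log p_y .
\]
Then $s_y^\top v=\sum_jq_{yj}(v_y-v_j)$. The Fisher information of one set and that of the design are
\[
J_S(\theta)=\sum_{y\in S}p_y(\theta)s_y(\theta)s_y(\theta)^\top,\qquad
\I(\theta)=\sum_{t=1}^m\E[J_{S_t}(\theta)].
\]
In the upper bounds and in Theorem~\ref{thm:local} we assume that $p_{y,S}(\ts)>0$ for all $y\in S\in\mathcal S$, and we put
\[
\I=\I(\ts),\qquad \lambda=\lambda_2(\I),\qquad
\sigma=\max_{y\in S\in\mathcal S}\|\nabla\log p_{y,S}(\ts)\|^2,\qquad
\rho=\frac1{20\sqrt\sigma}.
\]
Here $\lambda_2$ is the second smallest eigenvalue, and we assume $\lambda>0$. The Cram\'er--Rao bound is $\tr(\I^\dagger)/n$, where $\I^\dagger$ is the pseudoinverse.

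A \emph{Laplacian} is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. Vectors $u$ and $v$ are \emph{comonotone} if $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$. For a Laplacian $A$ and comonotone $u,v$,
\begin{equation}\label{eq:lap}
u^\top Av=\sum_{i<j}(-A_{ij})(u_i-u_j)(v_i-v_j)\ge0 .
\end{equation}

The quantities in \eqref{eq:VY} are the values of ours at $\theta=0$. The squared norm of a score at $0$, for a set of cardinality $k$, is
\[
\frac1{\gamma_{F,k}}=k^3(k-1)\Big(\int_\R f(z)^2F(z)^{k-2}dz\Big)^2 .
\]
Also $\sigma_0=\max_{S\in\mathcal S}1/\gamma_{F,|S|}$ and $\mathbf L_0=(n/m)\I(0)$. The conditions behind \eqref{eq:VY} require that, on $\Theta_b$ and for $i\ne j$,
\begin{gather*}
\textbf{A1: }\ H_y(\theta)_{ij}\le A_0H_y(0)_{ij}\le0,\qquad
\textbf{A2: }\ \|\nabla p_y(\theta)\|\le B_0\|\nabla p_y(0)\|,\\
\textbf{A3: }\ p_y(\theta)\ge C_0p_y(0).
\end{gather*}
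We use the following qualitative condition in their place.
\begin{itemize}
\item[\textbf{A}] Either $f$ is log-concave, or, for all $y\in S\in\mathcal S$, the function $\log p_{y,S}$ is twice continuously differentiable near $\Theta_b$ and $H_y(\theta)_{ij}\le0$ for $i\ne j$ and $\theta\in\Theta_b$.
\end{itemize}
The second alternative is the sign requirement in \textbf{A1}. The first covers Gaussian, double-exponential, Laplace and uniform noise.

\subsection{Two Key Lemmas and Probability Tail Bounds}

The first lemma is deterministic. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Assume \textup{\textbf{A}} and fix $S\in\mathcal S$. Each $p_y$ is continuously differentiable and log-concave on $\Theta_b$. Let $\theta\in\Theta_b$ have $p_y(\theta)>0$ for all $y\in S$. Put $J=J_S(\theta)$ and
\[
r_y(h)=\log\frac{p_y(\theta)}{p_y(\theta+h)},\qquad \KL_S(h)=\sum_{y\in S}p_y(\theta)r_y(h).
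\]

\textup{(a)} The matrix $J$ is a Laplacian. If $u,v$ are comonotone and $\theta+u+v\in\Theta_b$, then $\theta+u$ and $\theta+v$ lie in $\Theta_b$, and
\begin{equation}\label{eq:comono}
p_y(\theta+u+v)\,p_y(\theta)\le p_y(\theta+u)\,p_y(\theta+v).
\end{equation}

\textup{(b)} Let $a>0$ satisfy $a\ge\max_ya_y(\theta)$, and let $\eta\le1/20$. Let $h,h'$ satisfy $\theta+h,\theta+h'\in\Theta_b$ and $\osc(h),\osc(h')\le\eta/a$. Then, for all $v\in\R^n$,
\begin{gather}
|r_y(h)|\le2\eta,\qquad \sum_yp_y(\theta)r_y(h)^2\le2\|h\|_J^2,\qquad
\tfrac14\|h\|_J^2\le\KL_S(h)\le\|h\|_J^2,\label{eq:k1}\\
e^{-8\eta}J\preceq J_S(\theta+h)\preceq e^{8\eta}J,\label{eq:k2}\\
|q_{yj}(\theta+h')-q_{yj}(\theta+h)|\le5a\osc(h'-h)\,q_{yj}(\theta),\label{eq:k3}\\
\big|v^\top\big(\nabla\KL_S(h')-\nabla\KL_S(h)-J(h'-h)\big)\big|\le20\eta\,\|v\|_J\|h'-h\|_J.\label{eq:k4}
\end{gather}
\end{lemma}

At $\theta=\ts$ we take $a=\sqrt\sigma$, so part (b) covers perturbations of oscillation at most $\rho$. Call $u\in\R^n$ \emph{admissible} if
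\[
\ts+u\in\Theta_b,\qquad \osc(u)\le\rho,\qquad \ell(\ts+u)\ge\ell(\ts).
\]

\begin{lemma}\label{lem:convex}
Assume \textup{\textbf{A}}. Let $V$ be a subspace of dimension $d\ge1$ with $\one\notin V$, and let $x\ge0$. With probability at least $1-e^{-x}$, every admissible $u\in V$ satisfies $\|u\|_\I^2\le C(d+x)$.
\end{lemma}

The proof is in Appendix~\ref{app:convex}. Besides Bernstein's inequality, we use two published results.

\begin{lemma}[matrix Chernoff bound; {\citealp[Theorem 5.1.1]{T15}}]\label{lem:chernoff}
Let $X_t$ be independent positive semidefinite $n\times n$ matrices with $\|X_t\|\le R$ and $\|\sum_t\E X_t\|=1$. Then $\Pr[\|\sum_tX_t\|\ge2]\le n(e/4)^{1/R}$.
\end{lemma}

\begin{lemma}[van Trees inequality; see {\citealp{GL95}}]\label{lem:vt}
Consider a model on a finite sample space with continuously differentiable probabilities and Fisher information $\I(\theta)$, where $0/0=0$. Let the coordinates of $\theta-\theta^0$ be independent with density $x^{-1}\cos^2(\pi z/(2x))$ on $[-x,x]$. Then every estimator satisfies
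\[
\E[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top]\succeq\big(\E[\I(\theta)]+(\pi/x)^2\mathrm{Id}\big)^{-1}.
\]
\end{lemma}

\section{Maximum Likelihood Estimation}\label{sec:mle}

\subsection{Upper Bound}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume \textup{\textbf{A}}, let $0<\delta\le1/2$, and put $L=\log(n/\delta)$.

\textup{(i)} Suppose that $\lambda_2(\I)\ge C\sigma L$. With probability at least $1-\delta$, a maximum likelihood estimator exists, and every such estimator satisfies
\[
\mse(\widehat\theta,\ts)\le\frac{C}{\lambda_2(\I)}\Big(1+\frac{\log(1/\delta)}n\Big).
\]

\textup{(ii)} Let $0<\epsilon\le1$. Suppose that $\lambda_2(\I)\ge C\sigma L^5/\epsilon^2$ and that $\osc(\ts)\le2b-\rho$, which always holds if $b=\infty$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which a maximum likelihood estimator exists, and every such estimator satisfies
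\[
\E\big[\mse(\widehat\theta,\ts)\,1_{\mathcal E}\big]\le\frac{1+\epsilon}n\sum_{i=2}^n\frac1{\lambda_i(\I)} .
\]
\end{theorem}

We make three remarks before turning to the proof.

First, conditions \textbf{A1}--\textbf{A3} and the identity $J_S=\sum_yp_yH_y$ give $\I\succeq A_0C_0\,\I(0)$ and $\sigma\le(B_0/C_0)^2\sigma_0$. Under those conditions, part (i) with $\delta=1/n$ yields
\[
\mse\lesssim\frac{1}{A_0C_0}\frac{n}{m\,\lambda_2(\mathbf L_0)}
\qquad\text{provided that}\qquad
\lambda_2(\mathbf L_0)\ge C\frac{B_0^2\sigma_0}{A_0C_0^3}\frac{n\log n}m .
\]
The proviso differs from that of \eqref{eq:VY} only in its constants. The bound is smaller by a factor of order
\[
\frac{B_0^2}{A_0C_0}\cdot\frac{\sigma_0}{\lambda_2(\mathbf L_0)}\cdot\log n .
\]
The first term is at least $1$. The second is at least $1-1/n$, because $\tr\I(0)\le m\sigma_0$.

Second, the condition in (i) is optimal up to the constant. For an unbiased design and $\ts=0$ we have $\lambda/\sigma=m/(n-1)$, and the chosen items are independent and uniform. If $b=\infty$ and some item is never chosen, lowering its strength cannot decrease the likelihood, so the conclusion fails. Avoiding this requires $m\gtrsim n\log n$.

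Third, in the Luce model with unit scale, $\sigma\le2$ for all strengths and all cardinalities. The two conditions then hold when $\lambda_2(\I)\ge CL$ and $\lambda_2(\I)\ge CL^5/\epsilon^2$, with no factor that depends on the range.

For log-concave noise, the bound can also be written in terms of $\mathbf L_0$ using \textbf{A3} alone. For sets of cardinality $k$, the best constant in that condition is
\[
\kappa_k=k\int_\R f(z+2b)F(z)^{k-1}dz .
\]

\begin{corollary}\label{cor:kappa}
Let $f$ be log-concave, $b<\infty$, and $\kappa=\min_{S\in\mathcal S}\kappa_{|S|}>0$. Then $\I\succeq\kappa^4\I(0)$ and $\sigma\le\kappa^{-4}\sigma_0$. Hence, if $\lambda_2(\mathbf L_0)\ge C\kappa^{-8}\sigma_0n\log(n)/m$, then with probability at least $1-1/n$,
\[
\mse(\widehat\theta,\ts)\le\frac C{\kappa^4}\frac n{m\,\lambda_2(\mathbf L_0)} .
\]
For an unbiased design of cardinality $k$, the condition is $m\ge C\kappa_k^{-8}n\log n$ and the bound is $C\kappa_k^{-4}\gamma_{F,k}\,n/m$.
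\end{corollary}

The corollary is proved in Appendix~\ref{app:key}, and part (ii) of the theorem in Appendix~\ref{app:ii}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:proofi}

The error of the estimator may oscillate by more than $\rho$, so Lemma~\ref{lem:convex} need not apply to it. We cut the error into thin slices and show that each slice is admissible.

\paragraph{Step 1: sparse admissible vectors.}
For every set of $s$ items, $1\le s\le n/2$, apply Lemma~\ref{lem:convex} to the vectors supported on that set, with $x=s\log(en/s)+s+\log(3/\delta)$. There are at most $(en/s)^s$ such sets. Hence there is an event $\mathcal E_1$ of probability at least $1-\delta/3$ on which every admissible $u$ with $s\le n/2$ nonzero coordinates satisfies
\begin{equation}\label{eq:sparse}
\|u\|_\I^2\le C\min\{sL,\ n+\log(1/\delta)\}.
\end{equation}
We work on $\mathcal E_1$ from now on.

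Say that $u$ has \emph{median zero} if at most $n/2$ of its coordinates are positive and at most $n/2$ are negative. The Cauchy--Schwarz inequality then gives $(\one^\top u)^2\le(n/2)\|u\|^2$. Therefore
\begin{equation}\label{eq:median}
\|u\|^2\le2\|\Pi u\|^2\le2\|u\|_\I^2/\lambda .
\end{equation}

\paragraph{Step 2: slices are admissible.}
Fix $R>0$. Let $\ts+h$ maximize the likelihood over $\{\theta\in\Theta_b:\osc(\theta-\ts)\le R\}$, which is compact up to shifts. Shift $h$ to have median zero. A \emph{slice} of $h$ is a vector
\[
u=\min\{(h-x)_+,\tau\}\quad\text{or}\quad u=-\min\{(-h-x)_+,\tau\},
\qquad x\ge0,\quad0<\tau\le\rho,
\]
where the operations act on each coordinate.

Both $u$ and $h-u$ are nondecreasing $1$-Lipschitz functions of $h$. So they are comonotone, and $\osc(h-u)\le R$. By Lemma~\ref{lem:key}(a) and the optimality of $h$,
\[
\ell(\ts+h)+\ell(\ts)\le\ell(\ts+u)+\ell(\ts+h-u)\le\ell(\ts+u)+\ell(\ts+h).
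\]
Since $\ell(\ts+h)\ge\ell(\ts)>-\infty$, the slice $u$ is admissible. It has at most $n/2$ nonzero coordinates, so \eqref{eq:sparse} and \eqref{eq:median} apply to it.

\paragraph{Step 3: level sets halve.}
Let $\nu(x)$ be the number of $i$ with $h_i>x$. The slice $\min\{(h-x)_+,\tau\}$ has $\nu(x)$ nonzero coordinates, and at least $\nu(x+\tau)$ of them equal $\tau$. Hence
\[
\tau^2\nu(x+\tau)\le C\nu(x)L/\lambda .
\]
With this constant $C$, take $\tau=\sqrt{2CL/\lambda}$. The hypothesis on $\lambda$ ensures $\tau\le\rho$. Then $\nu(x+\tau)\le\nu(x)/2$ for all $x\ge0$. The same holds for $-h$, so
\begin{equation}\label{eq:sup}
\|h\|_\infty<B:=\tau(1+\log_2n)\lesssim\sqrt{L^3/\lambda}.
\end{equation}

The bound $B$ does not depend on $R$. For $R>2B$, the point $\ts+h$ is a local maximizer of the concave function $\ell$ on $\Theta_b$, and hence a global one. Conversely, every global maximizer solves the restricted problem for large $R$. So an estimator exists, and Steps 2 and 3 apply to every estimator.

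Finally, let $u=\min\{h_+,\tau\}$. Then $\tau^2\nu(\tau)\le\|u\|^2$ and $\nu(j\tau)\le2^{1-j}\nu(\tau)$ for $j\ge1$. By \eqref{eq:sparse} and \eqref{eq:median},
\[
\|h_+\|^2\le\|u\|^2+\sum_{j\ge1}(j+1)^2\tau^2\nu(j\tau)\lesssim\|u\|^2\lesssim\frac{n+\log(1/\delta)}\lambda .
\]
The negative part obeys the same bound, and $\mse\le\|h\|^2/n$. \qed

\subsection{Lower Bound}

The constant in Theorem~\ref{thm:main}(ii) is the right one, even among biased estimators.

\begin{theorem}\label{thm:local}
Assume \textup{\textbf{A}}. Let $0<\epsilon\le1$, $\osc(\ts)\le2b-\rho$ and $\lambda_2(\I)\ge C\sigma/\epsilon^3$. Then every estimator satisfies
\[
\sup_{\theta:\ \osc(\theta-\ts)\le\epsilon\rho}\E_\theta[\mse(\widehat\theta,\theta)]\ge\frac1{(1+\epsilon)n}\sum_{i=2}^n\frac1{\lambda_i(\I)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:vt} with $\theta^0=\ts$ and $x=\epsilon\rho/2$. On the support of the prior, \eqref{eq:k2} with $\eta=\epsilon/20$ gives $\I(\theta)\preceq e^{2\epsilon/5}\I\preceq(1+\epsilon/2)\I$. Also $(\pi/x)^2=1600\pi^2\sigma/\epsilon^2\le\epsilon\lambda/2$. Taking the trace against $\Pi$ shows that the Bayes risk is at least
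\[
\frac1n\sum_{i=2}^n\frac1{(1+\epsilon/2)\lambda_i(\I)+\epsilon\lambda/2},
\]
and $\lambda\le\lambda_i(\I)$ for $i\ge2$.
\end{proof}

\section{The Cardinality of Comparison Sets}\label{sec:card}

In this section $f$ is log-concave. The effect of the cardinality is governed by the hazard rate of the noise at its upper $1/k$ quantile,
\[
\chi_k=k\,f\big(F^{-1}(1-1/k)\big).
\]

\begin{lemma}\label{lem:chi}
For all $k\ge2$ we have $\gamma_{F,k}\asymp\chi_k^{-2}$, $\chi_k\le\chi_{k+1}\le4\chi_k$ and $\chi_k\le k\chi_2$. Moreover, $\sup f\le\chi_2$ and $\gamma_{F,2}\le2/\chi_2^2$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $0<b\le1/\chi_2$. For every design and every estimator,
\[
\sup_{\theta\in\Theta_b}\E_\theta[\mse(\widehat\theta,\theta)]\ge
c\min\bigg\{b^2,\ \frac n{\sum_{t=1}^m\E\big[\chi_{|S_t|}^2\exp(-c\,b\chi_{|S_t|})\big]}\bigg\}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:lower}.

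Let $\mathcal R(n,m,K,b)$ be the infimum of $\sup_{\theta\in\Theta_b}\E_\theta[\mse]$ over all estimators and all designs with $m$ sets of at most $K$ items each.

\begin{theorem}\label{thm:minimax}
For every log-concave $f$, all $2\le K\le n$, all $m\ge1$ and all $0<b\le\sqrt{\gamma_{F,2}}/100$,
\[
\mathcal R(n,m,K,b)\asymp\min\Big\{b^2,\ \big(\gamma_{F,K}+b^2\big)\frac nm\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chi}, $b\le1/\chi_2$ and, for all $k\le K$,
\[
\chi_k^2e^{-cb\chi_k}\lesssim\min\{\chi_K^2,b^{-2}\}\lesssim\frac1{\gamma_{F,K}+b^2}.
\]
Theorem~\ref{thm:lower} now gives the lower bound.

The estimator $0$ has error at most $b^2$. For the other upper bound, let $k$ be the largest integer in $[2,K]$ with $b\le\sqrt{\gamma_{F,k}}/100$, and write $\gamma=\gamma_{F,k}$. Either $k=K$, or $\gamma\lesssim\gamma_{F,k+1}\lesssim b^2$. In both cases $\gamma\lesssim\gamma_{F,K}+b^2$.

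Use the unbiased design of cardinality $k$. By symmetry, $\I(0)=m\Pi/(\gamma(n-1))$. Apply Lemma~\ref{lem:key}(b) at $\theta=0$ with $a=\gamma^{-1/2}$ and $\eta=1/50$. For every $\ts\in\Theta_b$, it shows that the choice probabilities are positive, that $\I\succeq\I(0)/2$, and that $q_{yj}(\ts)\le1.1\,q_{yj}(0)$. The last inequality gives $\rho\ge\sqrt\gamma/22\ge4b$.

Consequently the error $u=\Pi(\widehat\theta-\ts)$ of the maximum likelihood estimator is always admissible. Lemma~\ref{lem:convex} with $V=\one^\perp$, integrated over $x$, gives $\E\|u\|_\I^2\lesssim n$. Hence $\E[\mse]\lesssim1/\lambda\lesssim\gamma n/m$.
\end{proof}

\section{Discussion of Results}\label{sec:disc}

Consider the unbiased design of cardinality $k$, log-concave noise, $b\le1/\chi_2$, and $m$ large. By Theorem~\ref{thm:lower}, the worst-case expected error of every estimator is at least
\[
c\,\gamma_{F,k}\exp\big(cb/\sqrt{\gamma_{F,k}}\big)\,\frac nm .
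\]
If $b$ is fixed and $\gamma_{F,k}\to0$, the coefficient of $n/m$ tends to infinity. Corollary~\ref{cor:kappa} gives the high-probability upper bound $C\kappa_k^{-4}\gamma_{F,k}n/m$. In the four standard models the two bounds have the same form, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Noise & $\gamma_{F,k}$ & $\kappa_k$ is at least & coefficient of $n/m$\\\hline
Double-exponential & $\Theta(1)$ & $e^{-2b}$ & $\Theta(1)$\\
Laplace & $\Theta(1)$ & $e^{-2b}$ & $\Theta(1)$\\
Gaussian & $\Theta(1/\log k)$ & $e^{-2b^2-2b\sqrt{2\log k}}$ & $e^{\Theta(b\sqrt{\log k})}/\log k$\\
Uniform on $[-1,1]$ & $\Theta(1/k^2)$ & $(1-b)^k$ & $e^{\Theta(bk)}/k^2$
\end{tabular}
\caption{Noise of unit scale and $b\le1/2$. The last column is up to absolute constant factors.}
\label{tab}
\end{table}

The first two bounds on $\kappa_k$ follow from $f(z+2b)\ge e^{-2b}f(z)$. For Gaussian noise, $\kappa_k=e^{-2b^2}\E[e^{-2bM}]$, where $M$ is the maximum of $k$ standard normal variables, and Jensen's inequality applies. The uniform entry is exact.

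The reason for the deterioration is simple. Large sets resolve small differences among the strongest items, but weak items are then almost never chosen. When $n$ is large enough, the proof of Theorem~\ref{thm:minimax} balances the two effects at $\chi_k\asymp1/b$. This means $k\asymp1/b$ for uniform noise and $\log k\asymp1/b^2$ for Gaussian noise.

Allowing nonsmooth densities matters here. Take noise uniform on an interval of length one, and $\theta=(x,0,\dots,0)$ with $|x|<1$. Then $-(k-1)\partial_2p_1$ equals $(1+x)^{k-1}$ for $x\le0$ and $1-x^{k-1}$ for $x\ge0$. The second derivative at $0$ required by \textbf{A1} therefore does not exist, and \eqref{eq:VY} does not cover this model. Theorem~\ref{thm:minimax} establishes the $1/k^2$ gain predicted by \citet{VY17}, and shows that it requires $b\lesssim1/k$.

\section{Conclusion}\label{sec:conc}

For log-concave noise, the accuracy of maximum likelihood is controlled by the Fisher information and the size of the scores, with no further constant that depends on the model. For a designer of comparisons, the results say to enlarge the sets only until $\gamma_{F,k}$ is comparable to the squared range of the strengths.

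We do not know whether the factor $\log^5n$ in Theorem~\ref{thm:main}(ii) can be lowered to the $\log n$ of part (i). Our lower bounds concern nonadaptive designs, and we leave the adaptive rate open.

\appendix

\section{Proofs of Lemma~\ref{lem:key} and Corollary~\ref{cor:kappa}}\label{app:key}

We first assume the second alternative of \textbf{A}. Shift invariance gives $H_y\one=0$, so each $H_y$ is a Laplacian. In particular, $p_y$ is log-concave. Differentiating $\sum_yp_y=1$ twice gives $J_S=\sum_yp_yH_y$, so $J_S$ is a Laplacian too.

\paragraph{Part (a).}
Let $s,t\in[0,1]$. Each coordinate difference of $su+tv$ lies between $0$ and the corresponding difference of $u+v$. Hence $\theta+su+tv\in\Theta_b$. By \eqref{eq:lap},
\[
\frac{\partial^2}{\partial s\,\partial t}\log p_y(\theta+su+tv)=-u^\top H_yv\le0 .
\]
Integrating over $[0,1]^2$ gives \eqref{eq:comono}.

\paragraph{Three differential inequalities.}
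Write $\partial_v$ for the derivative in direction $v$, and put $\bar a=\max_ya_y$. We claim that on $\Theta_b$, for all $u,v$,
\begin{equation}\label{eq:diff}
\begin{gathered}
|\partial_v\log p_y|\le\bar a\osc(v),\qquad
|\partial_vq_{yj}|\le2\bar a\osc(v)\,q_{yj},\\
|\partial_v(u^\top J_Su)|\le4\bar a\osc(v)\,u^\top J_Su .
\end{gathered}
\end{equation}
The first follows from $s_y^\top v=\sum_jq_{yj}(v_y-v_j)$.

For the second, note that $p_y$ is the derivative with respect to $\theta_y$ of the expected largest performance in $S$. Hence $\partial_jp_y=\partial_yp_j$, that is, $q_{yj}=q_{jy}p_j/p_y$. Differentiating this identity with respect to $\theta_j$ gives
\[
(H_y)_{jj}=\partial_jq_{yj}=q_{yj}(a_j+q_{yj})+\frac{p_j}{p_y}(H_j)_{yj}\le2\bar a\,q_{yj}.
\]
Since $H_y$ is a Laplacian, $|\partial_vq_{yj}|=|(H_yv)_j|\le(H_y)_{jj}\osc(v)$. This proves the second inequality.

For the third, the second inequality gives
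\[
v^\top H_yv=-\sum_j(\partial_vq_{yj})(v_y-v_j)\le2\bar a^2\osc(v)^2 .
\]
As $H_y\succeq0$, it follows that $|u^\top H_yv|\le\sqrt2\,\bar a\osc(v)\|u\|_{H_y}$. Now
\[
\partial_v(u^\top J_Su)=\sum_yp_y(s_y^\top v)(s_y^\top u)^2-2\sum_yp_y(s_y^\top u)(u^\top H_yv).
\]
Both $\sum_yp_y(s_y^\top u)^2$ and $\sum_yp_y\|u\|_{H_y}^2$ equal $u^\top J_Su$. By the Cauchy--Schwarz inequality, the right side is at most $(1+2\sqrt2)\bar a\osc(v)\,u^\top J_Su$ in absolute value.

\paragraph{Part (b).}
Let $U=\{h:\theta+h\in\Theta_b,\ \osc(h)\le\eta/a\}$, a convex set containing $0$. For $h\in U$, the function $\varphi(t)=\bar a(\theta+th)$ is Lipschitz on $[0,1]$. By \eqref{eq:diff}, $\varphi'\le2\osc(h)\varphi^2$ almost everywhere. So $\varphi\le a/(1-2\eta)\le2a$.

Integrating \eqref{eq:diff} along the segment now gives $|r_y(h)|\le2\eta$, inequality \eqref{eq:k2}, and $q_{yj}(\theta+h)\le e^{4\eta}q_{yj}(\theta)$. Integrating the second inequality of \eqref{eq:diff} from $h$ to $h'$ gives \eqref{eq:k3}, because $4e^{4\eta}\le5$.

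Next, $\nabla\KL_S(0)=0$ and $\nabla^2\KL_S(h)=\sum_yp_y(\theta)H_y(\theta+h)$. Therefore
\[
e^{-10\eta}J\preceq\nabla^2\KL_S(h)\preceq e^{10\eta}J\qquad\text{on }U .
\]
Since $e^{10\eta}\le\min\{2,1+20\eta\}$, this gives \eqref{eq:k4} and the bounds on $\KL_S$ in \eqref{eq:k1}. Finally,
\[
\sum_yp_y(\theta)r_y(h)^2\le\int_0^1\sum_yp_y(\theta)\big(s_y(\theta+th)^\top h\big)^2dt\le e^{10\eta}\|h\|_J^2 .
\]
All these numerical estimates remain valid for $\eta\le1/19$.

\paragraph{Log-concave noise.}
Let $f_\tau$ be the convolution of $f$ with a centered Gaussian density of variance $\tau$. It is positive, smooth and log-concave, with bounded integrable derivatives. Its distribution function $F_\tau$ is also log-concave.

In the smoothed model, $p_y=\int\exp(\sum_{j\in S}g_j(z-\theta_j))\,dz$, where $g_y=\log f_\tau$ and $g_j=\log F_\tau$ for $j\ne y$. Let $Z$ have density proportional to the integrand. For distinct $i,j\in S$,
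\[
\partial_i\partial_j\log p_y=\mathrm{Cov}\big(g_i'(Z-\theta_i),\,g_j'(Z-\theta_j)\big)\ge0,
\]
because both functions of $Z$ are nonincreasing. So the smoothed model satisfies the second alternative of \textbf{A} on all of $\R^n$.

As $\tau\to0$, we have $f_\tau\to f$ in $L^1$ and $L^2$, since $f$ is bounded, and $F_\tau\to F$ uniformly. Hence the probabilities $p_y$ and their derivatives
\[
\partial_jp_y=-\int f_\tau(z-\theta_y)f_\tau(z-\theta_j)\prod_{l\in S\setminus\{y,j\}}F_\tau(z-\theta_l)\,dz\qquad(j\in S\setminus\{y\})
\]
converge uniformly in $\theta$. By shift invariance, so does $\partial_yp_y$. Thus the probabilities of the original model are continuously differentiable.

The lemma involves only probabilities and their first derivatives, so it passes to the limit. In part (b) we use $a_\tau=\max\{a,\bar a_\tau(\theta)\}\to a$ and $\eta_\tau=\eta a_\tau/a\to\eta$. The bound on $r_y$ keeps $p_y(\theta+h)$ away from zero, so the scores converge there as well. \qed

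\paragraph{Proof of Corollary~\ref{cor:kappa}.}
By the same limit, we may work in the smoothed model. Fix a set of cardinality $k$, and let $P(x)=\int f(z+x)F(z)^{k-1}dz$.

The function $a_y$ depends only on the differences $\theta_j-\theta_y$. It is nondecreasing in each of them, because $\partial_ja_y=-(H_y)_{yj}\ge0$. When they all equal $x$, it equals $-(\log P)'(x)$. Hence $\bar a(t\ts)\le-(\log P)'(2bt)$, and
\[
\int_0^1\bar a(t\ts)\osc(\ts)\,dt\le\log\frac{P(0)}{P(2b)}=\log\frac1{\kappa_k}.
\]
Integrating \eqref{eq:diff} gives $J_S(\ts)\succeq\kappa_k^4J_S(0)$ and $q_{yj}(\ts)\le\kappa_k^{-2}q_{yj}(0)$. Since $\|s_y\|^2=(\sum_jq_{yj})^2+\sum_jq_{yj}^2$, the bounds on $\I$ and $\sigma$ follow.

Now apply Theorem~\ref{thm:main}(i) with $\delta=1/n$. For an unbiased design, $\lambda_2(\mathbf L_0)=n/((n-1)\gamma_{F,k})$. \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

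Put $\Lambda(w)=\ell(\ts)-\ell(\ts+w)$. For $r>0$, define the compact convex set
\[
W=\{w\in V:\ \ts+w\in\Theta_b,\ \osc(w)\le\rho,\ \|w\|_\I\le r\}.
\]
It contains $0$. On $W$ the function $\Lambda$ is finite and convex, and $\Lambda(0)=0$. Let $\mu$ be the uniform probability measure on $W$ within its affine hull.

Fix $w\in W$. By \eqref{eq:k1}, $\Lambda(w)$ is a sum of independent terms bounded by $1/10$, their second moments sum to at most $2r^2$, and
\[
\tfrac14\|w\|_\I^2\le\E\Lambda(w)\le\|w\|_\I^2 .
\]
Call $w$ \emph{bad} if $|\Lambda(w)-\E\Lambda(w)|>r^2/10$. By Bernstein's inequality, this has probability at most $2e^{-r^2/402}$. So the $\mu$-measure $\beta$ of the set of bad points satisfies $\E\beta\le2e^{-r^2/402}$.

Suppose that some admissible $u\in V$ has $\|u\|_\I\ge r$. By convexity, we may scale it so that $u\in W$, $\|u\|_\I=r$ and $\Lambda(u)\le0$. Let $w\in W$ not be bad, and put $w'=(19u+w)/20\in W$. Then $\|w'\|_\I\ge0.9r$, so the mean function $\E\Lambda(\cdot)$ is at least $0.2r^2$ at $w'$. On the other hand,
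\[
\Lambda(w')\le\Lambda(w)/20\le0.055r^2 .
\]
Hence $w'$ is bad.

The map $w\mapsto w'$ multiplies measure by at least $20^{-d}$. Therefore $\beta\ge20^{-d}(1-\beta)$, and so $\beta\ge20^{-d}/2$. By Markov's inequality, this has probability at most $4\cdot20^de^{-r^2/402}$. Take $r^2=402(x+d\log20+\log4)$. \qed

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:ii}

We keep $\mathcal E_1$ and $B$ from Section~\ref{sec:proofi}. On $\mathcal E_1$, let $h$ be the error of an estimator, shifted to have median zero. The hypothesis on $\lambda$ gives $2B\le\rho$. Hence, for every $g$ in the cube $\Omega=\{g:\|g\|_\infty<B\}$, the point $\ts+g$ is interior to $\Theta_b$ and Lemma~\ref{lem:key}(b) applies to it. By \eqref{eq:sup}, $h\in\Omega$, and so $\nabla\ell(\ts+h)=0$.

For $g\in\Omega$, define
\[
\KL(g)=\sum_{t=1}^m\E[\KL_{S_t}(g)],\qquad
Z(g)=\nabla\ell(\ts+g)+\nabla\KL(g),\qquad \xi=Z(0)=\nabla\ell(\ts),
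\]
with divergences taken at $\ts$. For fixed $g$, the vector $Z(g)$ has mean zero. Since $Z(h)=\nabla\KL(h)$,
\begin{equation}\label{eq:decomp}
\Pi h-\I^\dagger\xi=\I^\dagger\big(\I h-\nabla\KL(h)\big)+\I^\dagger\big(Z(h)-Z(0)\big).
\end{equation}

We bound both terms one scale at a time. Put
\[
x_l=2^{-l}B,\qquad n_l=|\{i:|h_i|\ge x_l\}|,\qquad T=\sum_{l\ge1}x_l\sqrt{n_l(L+l)} .
\]
We have $\sum_lx_l^2n_l\le\frac43\|h\|^2$. By the Cauchy--Schwarz inequality, the terms of $T$ with $l\le4L$ sum to at most $CL\|h\|$. The other terms sum to at most $CB\sqrt{nL}\,2^{-4L}\lesssim\lambda^{-1/2}$, because $n\le e^L$. As $1/\lambda\le\tr\I^\dagger$, we obtain
\begin{equation}\label{eq:T}
T\lesssim L\|h\|+\sqrt{\tr\I^\dagger}.
\end{equation}

\begin{lemma}\label{lem:pop}
On $\mathcal E_1$, $\ \|\I^\dagger(\I h-\nabla\KL(h))\|\lesssim\sqrt{\sigma/\lambda}\;T$.
\end{lemma}

\begin{proof}
Let $h^l$ be $h$ with its coordinates clipped to $[-x_l,x_l]$. Then $h^0=h$ and $h^l\to0$. For $l\ge1$, the vector $u_l=h^{l-1}-h^l$ is a sum of two slices, each with at most $n_l$ nonzero coordinates. By \eqref{eq:sparse}, $\|u_l\|_\I\lesssim\sqrt{n_lL}$.

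Apply \eqref{eq:k4} to $h^l$ and $h^{l-1}$ with $\eta=4\sqrt\sigma x_l$. Summing over the design with the Cauchy--Schwarz inequality gives
\[
\big|v^\top\big(\nabla\KL(h^{l-1})-\nabla\KL(h^l)-\I u_l\big)\big|\le80\sqrt\sigma\,x_l\|v\|_\I\|u_l\|_\I .
\]
Sum over $l$ and take $v=\I^\dagger w$ with $\|w\|=1$, for which $\|v\|_\I\le\lambda^{-1/2}$.
\end{proof}

For the second term of \eqref{eq:decomp} we cannot rely on Hessians, which may be discontinuous. Instead, \eqref{eq:k3} bounds changes of the score in terms of
\[
\alpha_t(v)=\sum_{j\in S_t\setminus\{y_t\}}q_{y_tj}(\ts)\,|v_{y_t}-v_j| .
\]
Let $\xi_t=\nabla\log p_{y_t,S_t}(\ts)$, and let $\mathcal E_2$ be the event that $\sum_t\xi_t\xi_t^\top\preceq2\I$. Apply Lemma~\ref{lem:chernoff} to the matrices $(\I^\dagger)^{1/2}\xi_t\xi_t^\top(\I^\dagger)^{1/2}$, whose norms are at most $\sigma/\lambda$. It gives $\Pr[\mathcal E_2]\ge1-\delta/3$.

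The next lemma shows that the absolute values in $\alpha_t$ cost only a logarithmic factor. Its proof is the Rademacher--Menshov argument.

\begin{lemma}\label{lem:rm}
For all $v\in\R^n$, $\ \sum_t\E[\alpha_t(v)^2]\lesssim L^2\|v\|_\I^2$. On $\mathcal E_2$, also $\sum_t\alpha_t(v)^2\lesssim L^2\|v\|_\I^2$ for all $v$.
\end{lemma}

\begin{proof}
Order the coordinates as $v_{(1)}\le\dots\le v_{(n)}$. For $i<n$, let $e_i$ be $v_{(i+1)}-v_{(i)}$ times the indicator vector of $\{j:v_j>v_{(i)}\}$. Append zero vectors until there are $2^{M-1}$ vectors, where $M=1+\lceil\log_2n\rceil$. The $e_i$ are pairwise comonotone and sum to $v-v_{(1)}\one$.

For a dyadic interval $Q$ of indices, put $e_Q=\sum_{i\in Q}e_i$. There are $M$ generations of dyadic intervals. Since $\I$ is a Laplacian, \eqref{eq:lap} shows that the sum of $\|e_Q\|_\I^2$ over one generation is at most $\|v\|_\I^2$. Hence $\sum_Q\|e_Q\|_\I^2\le M\|v\|_\I^2$.

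If $v_{y_t}=v_{(r)}$, then
\[
\alpha_t(v)=\xi_t^\top\min\{v,v_{y_t}\}-\xi_t^\top(v-v_{y_t})_+
=\sum_{i<r}\xi_t^\top e_i-\sum_{i\ge r}\xi_t^\top e_i .
\]
Each of the two index ranges is a disjoint union of at most $M$ dyadic intervals. So $\alpha_t(v)^2\le2M\sum_Q(\xi_t^\top e_Q)^2$. Sum over $t$, and use either $\sum_t\E[\xi_t\xi_t^\top]=\I$ or the definition of $\mathcal E_2$.
\end{proof}

\begin{lemma}\label{lem:incr}
Fix $g,g'\in\Omega$, $x>0$ with $\|g-g'\|_\infty\le x$, and $z\ge0$. Put $Y=\I^\dagger(Z(g)-Z(g'))$. Then
\[
\Pr\Big[\mathcal E_2\ \text{ and }\ \|Y\|>C\sqrt\sigma Lx\big(\sqrt{\tr\I^\dagger}+\sqrt{z/\lambda}\big)\Big]\le e^{-z}.
\]
\end{lemma}

\begin{proof}
We combine a self-normalized bound, in the manner of \citet{BT08}, with Gaussian averaging, as in \citet{HKZ12}.

Let $X$ be a bounded random variable and $X'$ an independent copy. By symmetry and the inequality $\cosh u\le e^{u^2/2}$, we have $\E\exp(X-X'-(X-X')^2/2)\le1$. Jensen's inequality in $X'$ then gives
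\begin{equation}\label{eq:selfnorm}
\E\exp\big(X-\E X-X^2-\E[X^2]\big)\le1 .
\end{equation}

Fix $w\in\R^n$ and put $v=\I^\dagger w$. Then $w^\top Y=\sum_t(X_t-\E X_t)$, where
\[
X_t=\sum_{j\in S_t\setminus\{y_t\}}\big(q_{y_tj}(\ts+g)-q_{y_tj}(\ts+g')\big)(v_{y_t}-v_j).
\]
By \eqref{eq:k3}, $|X_t|\le10\sqrt\sigma x\,\alpha_t(v)$. By Lemma~\ref{lem:rm}, on $\mathcal E_2$,
\[
\sum_t\big(X_t^2+\E[X_t^2]\big)\le\tfrac12w^\top\Sigma w,\qquad\text{where }\Sigma=C\sigma L^2x^2\,\I^\dagger .
\]
Independence and \eqref{eq:selfnorm} give $\E[e^{w^\top Y}1_{\mathcal E_2}]\le e^{w^\top\Sigma w/2}$ for every $w$.

Average this over a centered Gaussian $w$ with covariance $\mathrm{Id}/(2\|\Sigma\|)$. We obtain
\[
\E\Big[\exp\Big(\frac{\|Y\|^2}{4\|\Sigma\|}\Big)1_{\mathcal E_2}\Big]
\le\det\Big(\mathrm{Id}-\frac\Sigma{2\|\Sigma\|}\Big)^{-1/2}
\le\exp\Big(\frac{\tr\Sigma}{2\|\Sigma\|}\Big).
\]
By Markov's inequality, the probability that $\mathcal E_2$ holds and $\|Y\|^2>2\tr\Sigma+4z\|\Sigma\|$ is at most $e^{-z}$.
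\end{proof}

\paragraph{Completion of the proof.}
Let $\pi_l$ round each coordinate toward zero to a multiple of $x_l$. On $\Omega$ we have
\[
\pi_0=0,\qquad \pi_{l-1}\pi_l=\pi_{l-1},\qquad \|\pi_lg-\pi_{l-1}g\|_\infty\le x_l .
\]
For $l,s\ge1$, at most $(n2^{l+1})^s$ vectors $g\in\pi_l\Omega$ have $s$ nonzero coordinates. Apply Lemma~\ref{lem:incr} to each pair $(g,\pi_{l-1}g)$, with $x=x_l$ and
\[
z=2s\log(n2^{l+1})+\log(3/\delta)\lesssim s(L+l).
\]
The failure probabilities sum to at most $\delta/3$. Let $\mathcal E$ be the event that $\mathcal E_1$ and $\mathcal E_2$ hold and none of these failures occurs. Then $\Pr[\mathcal E]\ge1-\delta$.

The vector $\pi_lh$ has $n_l$ nonzero coordinates, $\pi_lh\to h$, and $Z$ is continuous. Summing the increments gives, on $\mathcal E$,
\[
\|\I^\dagger(Z(h)-Z(0))\|\lesssim\sqrt\sigma L\Big(B\sqrt{\tr\I^\dagger}+T/\sqrt\lambda\Big).
\]
Insert this bound and Lemma~\ref{lem:pop} into \eqref{eq:decomp}. Using \eqref{eq:sup}, \eqref{eq:T} and \eqref{eq:median}, we get
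\[
\|\Pi h-\I^\dagger\xi\|\le C\sqrt{\sigma L^5/\lambda}\,\Big(\|\Pi h\|+\sqrt{\tr\I^\dagger}\Big).
\]
If the constant in the hypothesis is large enough, the coefficient on the right is at most $\epsilon/6$. Rearranging gives
\[
\|\Pi h\|\le(1+\epsilon/5)\|\I^\dagger\xi\|+(\epsilon/5)\sqrt{\tr\I^\dagger}\qquad\text{on }\mathcal E .
\]
Finally, $\E\|\I^\dagger\xi\|^2=\tr\I^\dagger$ and $(1+2\epsilon/5)^2\le1+\epsilon$. Minkowski's inequality completes the proof. \qed

\section{Proofs of Lemma~\ref{lem:chi} and Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Proof of Lemma~\ref{lem:chi}.}
The function $\psi=f\circ F^{-1}$ is positive and concave on $(0,1)$, since its derivative $(\log f)'\circ F^{-1}$ is nonincreasing \citep{B96}. Hence $\psi(u)/u$ is nonincreasing and $\psi(u)/(1-u)$ is nondecreasing. Comparing with the point $1-1/k$ gives
\begin{equation}\label{eq:psi}
\psi(u)\le\chi_k(1-u+2/k)\ \text{ for all }u,\qquad
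\psi(u)\ge\chi_k(1-u)\ \text{ for }u\ge1-1/k .
\end{equation}
Therefore $\int f^2F^{k-2}=\int_0^1\psi(u)u^{k-2}du$ lies between $\chi_k/(2ek^2)$ and $3\chi_k/(k(k-1))$. This proves $\gamma_{F,k}\asymp\chi_k^{-2}$.

Taking $u=1-1/(k+1)$ in \eqref{eq:psi} gives $\chi_k\le\chi_{k+1}\le4\chi_k$. The two monotonicity properties give $\sup\psi\le2\psi(1/2)=\chi_2$, and hence $\chi_k\le k\chi_2$. Concavity gives $\int_0^1\psi\ge\chi_2/4$, which is the bound on $\gamma_{F,2}$. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We use a prior with independent coordinates. With probability $1/2$ an item is \emph{strong} and has strength $b$. Otherwise it is \emph{weak}, and its strength has density $(2/b)\sin^2(\pi z/b)$ on $[-b,0]$.

Condition on item $j$ being weak and on all the other strengths. Then $(\Pi\theta)_j$ equals $(1-1/n)\theta_j$ plus a constant. Apply Lemma~\ref{lem:vt} in dimension one, and then average over the other strengths and over $j$ using Jensen's inequality. The Bayes risk is at least
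\[
\frac18\Big(\frac2n\sum_{j=1}^n\E\big[\I(\theta)_{jj}1_{\{j\text{ weak}\}}\big]+\frac{4\pi^2}{b^2}\Big)^{-1}.
\]
It therefore suffices to show that, for every set $S$ of cardinality $k$,
\begin{equation}\label{eq:goal}
\E\sum_{j\in S\text{ weak}}J_S(\theta)_{jj}\lesssim\chi_k^2e^{-cb\chi_k}.
\end{equation}

\emph{Step 1: reduction to one item.}
For $y\ne j$, put $c_{yj}=-\partial_jp_y=c_{jy}\ge0$, and let $d_j=\partial_jp_j=\sum_{y\ne j}c_{yj}$. Then
\[
J_S(\theta)_{jj}=\frac{d_j^2}{p_j}+\sum_{y\ne j}\frac{c_{yj}^2}{p_y}.
\]
If $j$ is weak and $y$ is strong, then $p_y\ge p_j$. So the terms with strong $y$ sum to at most $d_j^2/p_j$. For each weak $y$, the sum of $c_{yj}^2/p_y$ over $j$ is at most $d_y^2/p_y$. Hence
\[
\sum_{j\text{ weak}}J_S(\theta)_{jj}\le3\sum_{j\text{ weak}}d_j^2/p_j .
\]
Fix a weak $j\in S$, and condition on the other strengths. Let $s$ be the number of strong items in $S$. Write $p(x)$ for $p_j$ when $\theta_j=x$, so that $d_j=p'(x)$.

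\emph{Step 2: few strong items.}
Let $X$ be the performance of $j$, and $M$ the best of the other performances. Their densities are at most $\chi_2$ and $k\chi_2$, respectively, and $p'$ is the integral of their product. So, for every $z$,
\[
p'\le\chi_2\Pr[M\le z]+k\chi_2\Pr[X>z],\qquad p\ge\Pr[M\le z]\,\Pr[X>z].
\]
Choosing $z$ with $\Pr[M\le z]=k\Pr[X>z]$ gives $p'^2/p\le4k\chi_2^2$.

The number $s$ is binomial with parameters $k-1$ and $1/2$, so $\Pr[s<\max\{3,k/4\}]\le Ce^{-ck}$. Since $\chi_2\le\chi_k$ and $b\chi_k\le k$, this event contributes at most $Ck^{-1}\chi_k^2e^{-cb\chi_k}$ to $\E[p'^2/p]$.

\emph{Step 3: many strong items.}
Suppose that $s\ge\max\{3,k/4\}$. Put $G(z)=\prod_{l\in S}F(z-\theta_l)$ and, where $G>0$, put $\phi_l(z)=(f/F)(z-\theta_l)$. Then
\[
p=\int\phi_jG,\qquad p'=\int\phi_j\Big(\sum_{l\ne j}\phi_l\Big)G .
\]
The ratio $f/F$ is nonincreasing, so $\phi_l(z)\le(f/F)(z-b)$. Also $G(z)\le F(z-b)^s$. By the Cauchy--Schwarz inequality, the substitution $u=F(z-b)$, and \eqref{eq:psi},
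\begin{equation}\label{eq:point}
\frac{p'^2}p\le\int\phi_j\Big(\sum_{l\ne j}\phi_l\Big)^2G\le k^2\int_0^1\psi(u)^2u^{s-3}du\lesssim\frac{\chi_k^2}k .
\end{equation}

Next, item $j$ must beat all the strong items to be chosen, so
\[
p(0)\le\int(1-F(z+b))\,dF(z)^s .
\]
Let $z_k=F^{-1}(1-1/k)$, and split this integral at $z_k-b/2$. Above $z_k$ we have $f\ge\chi_k(1-F)$. So the upper part is at most $e^{-b\chi_k/2}/k$. Below $z_k$ we have $f\ge\chi_kF/k$. So in the lower part $F(z)^{s/2}\le e^{-b\chi_k/16}$, and that part is at most
\[
e^{-b\chi_k/16}\int_0^1(1-u)\,s\,u^{s/2-1}du\le\frac4se^{-b\chi_k/16}.
\]
Thus $p(0)\le17e^{-b\chi_k/16}/k$.

The prior density of $\theta_j$ is at most $2/b$. By \eqref{eq:point}, the prior mean of $p'^2/p$ is therefore at most
\[
\frac2b\cdot\frac{C\chi_k}{\sqrt k}\int_{-b}^0\frac{p'(x)}{\sqrt{p(x)}}dx
\lesssim\frac{\chi_k\sqrt{p(0)}}{b\sqrt k}
\lesssim\frac{\chi_k^2}k\cdot\frac{e^{-b\chi_k/32}}{b\chi_k}.
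\]
Use this bound when $b\chi_k\ge1$, and \eqref{eq:point} otherwise. In both cases the prior mean is at most $Ck^{-1}\chi_k^2e^{-b\chi_k/32}$.

Adding the contributions of Steps 2 and 3 and summing over the $k$ items of $S$ proves \eqref{eq:goal}. \qed

\end{document}
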